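# The price of block separability in multistage stochastic programming

Claude

*Autonomous unpublished manuscript*

**Abstract.** Multi-horizon models fix the investments, and the states that link operational blocks, without reference to short-term uncertainty. This makes the recourse block-separable, but it changes the problem whenever the blocks interact. This paper determines the worst-case loss. Let a block have $d$ stages, let $L$ bound the marginal value of the state, and let $\sigma$ bound its speed. We show that (1) the worst-case loss per stage is $(2+o(1))L\sigma/\sqrt{\ln d}$, with no convexity and no restriction on the number or range of the state variables, (2) for convex problems it is $(2+o(1))L\sigma/\ln d$, and (3) with $n$ state variables it has order $\sqrt{n/d}$, times a logarithmic factor that we also determine. Both constants $2$ are exact. As a consequence, stage-wise independent multistage linear programs have an additive polynomial-time approximation scheme in which the horizon and the state dimension are both part of the input.

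## 1 Introduction

We study planning problems with two timescales,

$$
\mathbf{FP}:\qquad v:=\min\ \mathbb E\Big[f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\sum_{t=1}^d c_{it}(x_i,y_{i,t-1},y_{it},\xi_{it})\Big]. \tag{1}
$$

Here $\mathcal I$ is a finite tree of long-term scenarios, and $i^-$ is the parent of node $i$. The weights $\pi_i\ge0$ are probabilities, possibly discounted, so the weights of the children of $i$ sum to at most $\pi_i$. Each node has an investment vector $x_i$ and a block of $d$ operational stages. At stage $t$ the short-term uncertainty $\xi_{it}$, which we call the *weather*, is drawn from a finite set $\Xi$. A state $y_{it}\in\mathcal Y\subseteq\mathbb R^n$ is then chosen. Blocks are linked by $y_{i0}=y_{i^-d}$, and the root starts from a given state.

The investment $x_i$ may depend on the weather in the blocks of the strict ancestors of $i$. The state $y_{it}$ may also depend on $\xi_{i1},\dots,\xi_{it}$. The vector $\mathbf x=(x_i)$ must lie in a set $\mathcal X$ in every scenario. All costs are bounded below. The $c_{it}$ may equal $+\infty$, and they absorb the constraints and local decisions of a stage. We assume that (1) has an optimal policy of finite cost. Convexity is not assumed unless stated.

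Mazzi, McKinnon and Zhang [13] give an algorithm for minimising $f(\mathbf x)+\sum_i\pi_i g(x_i)$, where $g$ is the value of a multistage stochastic program. Problem (1) does not have this form: stored energy passes from block to block, and investments can react to past weather. We ask how much is lost by imposing the form.

### 1.1 Prior work

Block-separable recourse is due to Louveaux [10]. Kaut et al. [6] introduced multi-horizon trees and discussed when they are exact. Essentially, operational outcomes must affect neither later investments nor later blocks. Linking representative periods through planned storage levels is common in energy modelling [7], and synchronised boundary states are used in [21].

Computable bounds for multi-horizon programs are studied in [11]. The closest work is that of Rigaut et al. [17]. They bound two-timescale problems from above with deterministic targets and from below with deterministic prices, and they assess the gap numerically. Our two block problems are variants of theirs.

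An elementary a priori estimate comes from resetting the state after every block. Its cost per stage is of order $L\min\{\operatorname{diam}\mathcal Y/d,\sigma\}$. This is small only if a block is much longer than the time needed to cross the state space, which excludes seasonal storage. Exponential decay of temporal coupling is known under linear-quadratic stability assumptions [19]. We know of no earlier bound for general problems that tends to zero uniformly in the size of the state space.

The general complexity bounds for SDDP are exponential in the state dimension [8, 20]. Recent dimension-free bounds for dual dynamic programming grow doubly exponentially with the horizon [2]. The approximation scheme of [4] requires a scalar state.

We borrow several tools. Lemma 2 is Marton's coupling [12]; related causal transport inequalities are applied to stochastic programs in [1]. The entropy estimate in Section 5 is familiar from repeated games [15] and from prediction with short memory [18]. Inequality (4) is a version, with an explicit constant, of the Markov convexity of Hilbert space [9, 14]. Our nonconvex worst case uses Bourgain's embedding of trees [3]. What is new is the reduction of block separability to these estimates, the fading-memory policy of Section 4, and the resulting sharp bounds.

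### 1.2 Contributions

For stage-wise independent weather, we determine the worst-case loss per stage in three classes of problems.

| class | worst-case loss per stage | upper bound | lower bound |
|---|---|---|---|
| general | $(2+o(1))\,L\sigma/\sqrt{\ln d}$ | Theorem 1 | Theorem 4 |
| convex | $(2+o(1))\,L\sigma/\ln d$ | Theorem 2 | Theorem 4 |
| $n$ state variables | $\Theta\big(B\sqrt{n\ln\kappa/d}\big)$ | Theorem 3 | Theorem 5 |

In the last row, $B$ bounds the effect of the weather on one stage cost, $R$ bounds the displacement of the state over a block, and $\kappa=LR/(B\sqrt{nd})$ lies in $[32,2^{d/n}]$. Theorems 1 and 3 also cover Markov weather and integer decisions. In addition, we obtain an approximation scheme (Corollary 1) and characterise the norms for which a dimension-free bound exists (Corollary 2).

### 1.3 Paper structure

Section 2 defines the block-separable problem. Sections 3, 4 and 5 prove the three upper bounds, and Section 6 proves that they are sharp. Section 7 applies them to investment planning with storage, and Section 8 concludes.

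## 2 Problem modification and assumptions

### 2.1 Problem modification

We add to the master problem a deterministic target $z_i$ for the state at the end of each block. The block subproblem is

$$
g_i(x,z,z'):=\inf\ \mathbb E\Big[\sum_{t=1}^d c_{it}(x,y_{t-1},y_t,\xi_{it})+L\|y_d-z'\|\Big], \tag{2}
$$

with $L$ as in Condition 1 below. The infimum is over *block policies*, in which $y_0=z$ and $y_t\in\mathcal Y$ is a function of $\xi_{i1},\dots,\xi_{it}$. An independent random seed cannot lower this value, because the seed can be fixed at an outcome no worse than the average. The modified problem is

$$
\mathbf{BP}:\qquad \overline v:=\inf_{\mathbf x\in\mathcal X,\ z_i\in\mathcal Y}\ f(\mathbf x)+\sum_{i\in\mathcal I}\pi_i\,g_i(x_i,z_{i^-},z_i), \tag{3}
$$

where $z_{i^-}$ is the given initial state when $i$ is the root. This problem has block-separable multistage recourse in the sense of [13].

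Put $\Pi:=\sum_i\pi_i$. The *price of block separability* is the loss per stage,
$$\Gamma:=\frac{\overline v-v}{\Pi d}.$$

Call a policy for (1) *separable* if $\mathbf x$ is deterministic and each $y_{it}$ with $t\ge1$ depends only on the weather of block $i$. Let $v^{\rm sep}$ be the infimum of the costs of such policies.

### 2.2 Assumptions

Condition 1 is assumed throughout. The other two are used where stated.

**Condition 1 (marginal values).** For all arguments,
$$c_{it}(x,y,y',\xi)\le c_{it}(x,w,y',\xi)+L\|y-w\|.$$

Hard linking constraints take this form once a slack priced at $L$ is added. The penalty is exact when $L$ bounds the subgradients of the cost-to-go functions, as assumed in [13]; see [20]. Section 7 verifies exactness directly for storage.

**Condition 2 (weather).** Along every path of the tree the weather is a Markov chain, not necessarily homogeneous. Any two rows of a transition matrix are at total variation distance at most $\rho<1$. Moreover, for all arguments,
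$$c_{it}(x,y,y',\xi)\le c_{it}(x,y,y',\xi')+B.$$

We write $\tau:=1/(1-\rho)$ and $B_0:=B\rho\tau$. For stage-wise independent weather we set $\rho=B_0=0$, whether or not a finite $B$ exists.

**Condition 3 (speed).** The norm comes from an inner product, and some optimal policy of (1) satisfies $\mathbb E\|y_{it}-y_{i,t-1}\|^2\le\sigma^2$ for all $i$ and $t$.

Thus $L\sigma$ bounds the value of the movement made in one stage. We write $H_m:=\sum_{k\le m}1/k$.

**Lemma 1.** $v\le v^{\rm sep}\le\overline v$.

*Proof.* The first inequality is immediate. For the second, take a feasible point of (3) and run a block policy at every node. The actual entry state of block $i$ is $y_{i^-d}$ instead of $z_{i^-}$. By Condition 1 this adds at most $\pi_iL\|y_{i^-d}-z_{i^-}\|$. Summed over the children of a node, these terms are at most that node's weighted exit penalty in (2). ∎

We bound $\overline v-v$ from above and $v^{\rm sep}-v$ from below. Each result therefore holds for both quantities.

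## 3 General problems

The idea is to rehearse the optimal policy on a fictitious scenario and give the resulting investments and boundary states to the master problem. Each block must then respond to the actual weather and still finish near the rehearsed state. The rehearsal is used only in the proofs; solving (3) does not require it.

### 3.1 Two estimates

**Lemma 2.** Let $\xi_1,\dots,\xi_s$ be a Markov chain with initial law $P_1$ and transition matrices $P_t$ whose rows are within total variation $\rho$ of each other. Let $Q$ be any law on $\Xi^s$, with successive conditional laws $Q_t$. There is a sequence $\eta\sim Q$, in which $\eta_t$ is a function of $\xi_1,\dots,\xi_t$ and an independent seed, such that

$$
\sum_t\mathbb P(\eta_t\ne\xi_t)\le\tau\sum_t\delta_t,\qquad
\delta_t:=\mathbb E_Q\,\mathrm{TV}\big(Q_t(\cdot\mid\eta_{<t}),P_t(\cdot\mid\eta_{t-1})\big).
$$

For $t=1$ both laws in $\delta_t$ are unconditional.

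*Proof.* Given $(\xi_{<t},\eta_{<t})$, the variable $\xi_t$ has law $P_t(\cdot\mid\xi_{t-1})$. Take a maximal coupling of this law with $Q_t(\cdot\mid\eta_{<t})$. Using fresh randomness, draw $\eta_t$ from the coupling conditionally on the observed $\xi_t$. Then $\eta\sim Q$. By the triangle inequality, $e_t:=\mathbb P(\eta_t\ne\xi_t)$ satisfies $e_t\le\delta_t+\rho e_{t-1}$, with $e_0=0$. Summing over $t$ proves the claim. ∎

**Lemma 3.** Let $y_0,\dots,y_d$ be random vectors in a Euclidean space, with $\mathbb E\|y_t-y_{t-1}\|^2\le\sigma^2$. Let $D_1,\dots,D_d$ be orthogonal projections on the space of square-integrable random vectors. Suppose that their ranges are mutually orthogonal and that $D_py_t=0$ for $t<p$. Then

i) $\displaystyle\sum_{1\le p\le t\le d}\frac{\mathbb E\|D_py_t\|^2}{(t-p+1)^2}\le4\sigma^2d$,

ii) $\displaystyle\mathbb E\Big\|\sum_{p=a+1}^bD_py_b\Big\|^2\le\sigma^2(b-a)^2$ for $0\le a<b\le d$.

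*Proof.* i) With $u_r:=y_r-y_{r-1}$, we have $D_py_t=\sum_{r=p}^tD_pu_r$. Hardy's inequality [5, Theorem 326] states that $\sum_k(k^{-1}\sum_{j\le k}\beta_j)^2\le4\sum_j\beta_j^2$ for $\beta_j\ge0$. Together with the triangle inequality, it gives

$$
\sum_{t=p}^d\frac{\mathbb E\|D_py_t\|^2}{(t-p+1)^2}\le4\sum_{r=p}^d\mathbb E\|D_pu_r\|^2 .
$$

Sum over $p$ and use $\sum_p\mathbb E\|D_pu_r\|^2\le\mathbb E\|u_r\|^2\le\sigma^2$.

ii) The projection $\sum_{p=a+1}^bD_p$ annihilates $y_a$. The left side is therefore at most $\mathbb E\|y_b-y_a\|^2\le\sigma^2(b-a)^2$. ∎

### 3.2 Rehearsed policies

Fix an optimal policy and a node $i$, and write $y_t=y_{it}$. Let $C_i$ be the policy's total cost in block $i$. Let $\mathcal F_t$ be generated by the weather on the path from the root up to stage $t$ of this block. Then $x_i$ and $y_0$ are $\mathcal F_0$-measurable.

For $a\le b$, the *fork* $y_b^{(a)}$ is the state reached at stage $b$ when the weather after stage $a$ is redrawn from its conditional law. Given $\mathcal F_a$, the vectors $y_b$ and $y_b^{(a)}$ are independent and identically distributed.

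**Lemma 4.** Suppose that the weather is stage-wise independent or that Condition 2 holds. For any norm and any $0=t_0<\dots<t_J=d$,

$$
\mathbb E\,g_i(x_i,y_0,y_d)\le\mathbb E\,C_i+JB_0+L\sum_{j=1}^J\mathbb E\big\|y_{t_j}-y_{t_j}^{(t_{j-1})}\big\|.
$$

*Proof.* Draw a scenario $\omega$, and let the actual block weather $\xi$ be independent of it. We construct a block policy for the data $(x_i(\omega),y_0(\omega),y_d(\omega))$.

Consider a window $(a,b]=(t_{j-1},t_j]$. Let $Q$ be the law of the weather in this window given $\mathcal F_a$, evaluated at $\omega$. Apply Lemma 2 to $\xi_{a+1},\dots,\xi_b$ to obtain $\eta\sim Q$. The first marginal of $Q$ is a row of a transition matrix, and the law of $\xi_{a+1}$ is a mixture of the rows of that matrix. The later transitions agree. Hence $\eta$ and $\xi$ differ in at most $\rho\tau$ stages on average. For independent weather they coincide.

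In this window, take the decisions that the optimal policy takes when the history of $\omega$ up to stage $a$ is followed by $\eta$. These decisions are non-anticipative with respect to $\xi$.

First charge them with weather $\eta$ and entry state $y_a(\omega)$. Averaged over $\omega$, the spliced history has the true law. The expected charge is thus the optimal policy's expected cost in the window. Charging the actual weather instead adds at most $B_0$.

The window ends at a fork $y_b^{(a)}$, whereas the next window was charged with entry state $y_b(\omega)$. By Condition 1, correcting this adds at most $L\|y_b-y_b^{(a)}\|$. For the last window, the same term is the exit penalty in (2). Summing over the windows completes the proof. ∎

### 3.3 A dimension-free bound

For any given window length, the forks may separate at full speed. The next proof shows that they cannot do so for all window lengths at once.

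**Theorem 1.** Assume Condition 3, and either stage-wise independence or Condition 2. For integers $1\le s_0\le m\le d$, put $\Lambda:=\sum_{s=s_0}^m1/(s+5)$. Then

$$
\Gamma\le L\sigma\Big(\frac2{\sqrt\Lambda}+\frac{\sqrt2\,m}{d}\Big)+B_0\Big(\frac1{s_0}+\frac2d\Big).
$$

In particular, uniformly over all such problems,
$$\Gamma\le(2+o(1))\frac{L\sigma}{\sqrt{\ln d}}+O\Big(\frac{B_0}{\ln d}\Big).$$

*Proof.* Use the policy of Condition 3 and fix a node. The projections $D_p:=\mathbb E[\cdot\mid\mathcal F_p]-\mathbb E[\cdot\mid\mathcal F_{p-1}]$ satisfy the hypotheses of Lemma 3. Conditional independence gives

$$
\mathbb E\|y_b-y_b^{(a)}\|^2=2\,\mathbb E\big\|y_b-\mathbb E[y_b\mid\mathcal F_a]\big\|^2=2\sum_{p=a+1}^b\mathbb E\|D_py_b\|^2 .
$$

Define
$$A_s:=\frac1{s^2}\sum_{t=1}^d\mathbb E\big\|y_t-y_t^{(\max\{t-s,0\})}\big\|^2.$$
The term $\mathbb E\|D_py_t\|^2$ occurs in $A_s$ exactly when $s\ge k:=t-p+1$. Also,

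$$
\sum_{s\ge k}\frac{2}{s^2(s+5)}\le\sum_{s\ge k}\frac2{s(s+1)(s+2)}=\frac1{k(k+1)}\le\frac1{k^2}.
$$

Part i) of Lemma 3 therefore yields

$$
\sum_{s\ge1}\frac{A_s}{s+5}\le4\sigma^2d. \tag{4}
$$

Consequently, some $s\in[s_0,m]$ has $A_s\le4\sigma^2d/\Lambda$.

Choose a residue modulo $s$ uniformly at random, and cut the block at every $t\in[1,d-1]$ with that residue. This gives at most $d/s+2$ windows, each of length at most $s$. Every such $t$ is a cut with probability $1/s$. By Cauchy–Schwarz, the windows ending at cuts contribute on average at most

$$
\frac1s\sum_{t=1}^d\mathbb E\big\|y_t-y_t^{(\max\{t-s,0\})}\big\|\le\sqrt{dA_s}\le\frac{2\sigma d}{\sqrt\Lambda}
$$

to the sum in Lemma 4. Fix a residue that is no worse than the average. The last window contributes at most $\sqrt2\,\sigma m$, by part ii) of Lemma 3.

In every scenario, $\mathbf x$ and the targets $z_i=y_{id}$ are feasible for (3). Hence
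$$\overline v\le\mathbb E\Big[f(\mathbf x)+\sum_i\pi_i\,g_i(x_i,y_{i0},y_{id})\Big].$$
Applying Lemma 4 at every node proves the first claim. For the second, take $s_0=\lceil\ln d\rceil$ and $m=\lceil d/\ln d\rceil$, so that $\Lambda=(1-o(1))\ln d$. ∎

## 4 Convex problems

In this section the weather is stage-wise independent and Condition 3 holds. We assume that $\mathcal X$, $\mathcal Y$ and $f$ are convex, and that each $c_{it}$ is jointly convex in $(x,y,y')$.

### 4.1 A valid lower bound

Let $\underline g_i(x,z,z')$ be the infimum of $\mathbb E\sum_tc_{it}(x,y_{t-1},y_t,\xi_{it})$ over block policies satisfying

$$
y_0=z,\qquad\mathbb Ey_d=z',\qquad\mathbb E\|y_t-y_{t-1}\|^2\le\sigma^2\quad(t=1,\dots,d).
$$

Let $\underline v$ be the value of (3) with $\underline g_i$ in place of $g_i$. This problem is also block-separable.

**Lemma 5.** $\underline v\le v$.

*Proof.* Take the policy of Condition 3. Give the master problem $\mathbb E\mathbf x$ and $z_i=\mathbb Ey_{id}$. In block $i$, use the states $\mathbb E[y_{it}\mid\xi_{i1},\dots,\xi_{id}]$.

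By independence, these states form a block policy starting at $z_{i^-}$, and the same conditioning turns $x_i$ into $\mathbb Ex_i$. The final state has mean $z_i$. By Jensen's inequality, neither the expected costs nor the mean square speeds increase. ∎

### 4.2 A policy with fading memory

Convexity lets us forget old weather gradually. We average policies that remember the last $k$ stages, with weights proportional to $1/k$.

**Lemma 6.** For $1\le m\le d$, we have $g_i\le\underline g_i+L\sigma(2d+m)/H_m$.

*Proof.* Drop the index $i$, and let $y$ be feasible for $\underline g(x,z,z')$ with finite cost. Write $E_p$ for conditional expectation given $\xi_p,\dots,\xi_d$. Thus $E_{d+1}=\mathbb E$, and we let $E_p$ be the identity for $p\le1$. Put $D_p:=E_p-E_{p+1}$.

For $t<p$, independence gives $E_py_t=E_{p+1}y_t=\mathbb Ey_t$. Hence Lemma 3 applies to $D_1,\dots,D_d$. With $\alpha_k:=1/(kH_m)$, define

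$$
\hat y_t:=\sum_{k=1}^m\alpha_kE_{t-k+1}\,y_t,\qquad w_t:=\sum_{k=1}^m\alpha_kE_{t-k+1}\,y_{t-1}.
$$

The weights sum to one, and $\hat y$ is a block policy with $\hat y_0=z$. Each conditioning at stage $t$ includes $\xi_t$, so Jensen's inequality gives

$$
\mathbb E\,c_t(x,w_t,\hat y_t,\xi_t)\le\mathbb E\,c_t(x,y_{t-1},y_t,\xi_t).
$$

The actual entry state of stage $t$ is $\hat y_{t-1}$, and

$$
\hat y_{t-1}-w_t=\frac1{H_m}\sum_{k=1}^m\frac1k\,D_{t-k}\,y_{t-1}.
$$

The summands are orthogonal. Part i) of Lemma 3 therefore gives
$$\sum_{t=1}^d\mathbb E\|\hat y_{t-1}-w_t\|^2\le\frac{4\sigma^2d}{H_m^2}.$$
By Condition 1 and Cauchy–Schwarz, using the actual entry states adds at most $2L\sigma d/H_m$.

Finally, $E_{d-k+1}y_d-z'=\sum_{p=d-k+1}^dD_py_d$. By part ii) of Lemma 3, the expected exit penalty is at most $L\sum_k\alpha_k\sigma k=L\sigma m/H_m$. ∎

**Theorem 2.** Under the assumptions of this section, for $1\le m\le d$,

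$$
\underline v\le v\le\overline v\le\underline v+\Pi L\sigma\,\frac{2d+m}{H_m}.
$$

In particular, $\Gamma\le3L\sigma/H_d$, and $\Gamma\le(2+o(1))L\sigma/\ln d$.

*Proof.* Combine Lemmas 1, 5 and 6. Then take $m=d$ and $m=\lceil d/\ln d\rceil$, respectively. ∎

The block length is a modelling choice, so these bounds also apply to problems with a single timescale.

**Corollary 1.** Consider a $T$-stage problem with stage-wise independent weather that satisfies Conditions 1 and 3. Suppose that its stage problems are linear programs with the states on the right-hand side. Let $0<\varepsilon<1$ and $d=\lceil e^{3/\varepsilon}\rceil$. One linear program, with at most $T|\Xi|^{d+1}$ copies of the stage problems, yields a policy of cost at most $v+\varepsilon L\sigma T$. For fixed $\varepsilon$, this takes polynomial time.

For mixed-integer stage problems, the same error and size bounds hold with one mixed-integer program and $d=e^{O(1/\varepsilon^2)}$.

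*Proof.* Cut the horizon into blocks of length $d$. A shorter last block needs no exit target, so it adds no error in Lemma 4 (with one window) or in Lemma 5. Theorem 2, or Theorem 1 in the mixed-integer case, gives $v^{\rm sep}\le v+\varepsilon L\sigma T$. Under a separable policy, each stage cost depends on at most $d+1$ weather variables. The deterministic equivalent of the problem defining $v^{\rm sep}$ therefore has the stated size. ∎

## 5 Problems with few state variables

When $n$ is small, a rounded exit state carries little information about the weather. A block can then reach its target by acting on a weather sequence that differs from the actual one in only a few stages.

**Theorem 3.** Assume Condition 2, with any norm. Suppose that some optimal policy always satisfies $\|y_{id}-y_{i0}\|\le R$. For every $r>0$,

$$
\Gamma\le\frac{2Lr+B_0}{d}+B\tau\sqrt{\frac{n\ln(1+2R/r)}{2d}} .
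$$

In particular, $\Gamma=O\big(B\tau\sqrt{n\ln(2+\kappa)/d}\big)$, where $\kappa=LR/(B\sqrt{nd})$.

*Proof.* For each node and each value of $y_{i0}$, choose a maximal subset of $\{y\in\mathcal Y:\|y-y_{i0}\|\le R\}$ whose points are more than $r$ apart. Comparing volumes shows that it has at most $N:=(1+2R/r)^n$ points. Let $Z_i$ be a point of this set nearest to $y_{id}$. Then $\|Z_i-y_{id}\|\le r$, and the entropy of $Z_i$ given $\mathcal F_0$ is at most $\ln N$.

Draw a scenario $\omega$, and give the master problem $\mathbf x(\omega)$ and the targets $Z_i(\omega)$. For block $i$, let $Q$ be the law of its weather given $\mathcal F_0$ *and* $Z_i$, evaluated at $\omega$. Use Lemma 2 to generate $\eta\sim Q$ from the actual weather. Take the decisions that the optimal policy takes when the ancestors' weather in $\omega$ is followed by $\eta$.

By the choice of $Q$, this policy ends within $r$ of $Z_i(\omega)$. Its prescribed entry state is within $r$ of $y_{i0}(\omega)$. Averaged over $\omega$, the spliced history has the true law. Conditions 1 and 2 thus give

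$$
\mathbb E\,g_i(x_i,Z_{i^-},Z_i)\le\mathbb E\,C_i+2Lr+B\tau\sum_{t=1}^d\mathbb E\delta_t .
$$

Let $I_t$ be the mutual information of $Z_i$ and $\xi_{it}$ given $\mathcal F_{t-1}$. The chain rule gives $\sum_tI_t\le\ln N$. For $t\ge2$, the Markov property, Pinsker's inequality and Jensen's inequality give

$$
\mathbb E\delta_t=\mathbb E\,\mathrm{TV}\big(\mathrm{law}(\xi_{it}\mid\mathcal F_{t-1},Z_i),\ \mathrm{law}(\xi_{it}\mid\mathcal F_{t-1})\big)\le\sqrt{I_t/2}.
$$

For $t=1$ we add $\rho$, which bounds the distance between $\mathrm{law}(\xi_{i1}\mid\mathcal F_0)$ and the unconditional law. By Cauchy–Schwarz,
$$\sum_t\mathbb E\delta_t\le\rho+\sqrt{\tfrac12\,d\ln N}.$$
Sum over the nodes as in Theorem 1. For the last claim, take $r=B\sqrt{nd}/L$. ∎

The number of investment variables does not enter this bound.

## 6 Worst-case instances

All instances below have independent weather and no investments. The tree is a chain of $K$ nodes with unit weights, and the stages are numbered $1,\dots,T=Kd$. Under a separable policy, the state at stage $p+d$ is independent of $\xi_p$.

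### 6.1 The constants 2 are exact

**Theorem 4.** Fix $d$. Over problems with independent weather that satisfy Conditions 1 and 3, the supremum of $(v^{\rm sep}-v)/(\Pi dL\sigma)$ is

i) at least $1/(1+H_d/2)$ for linear programs,

ii) at least $1/\sqrt{1+H_d/4}$ for general problems.

Hence the worst-case value of $\Gamma/(L\sigma)$ is $(2+o(1))/\ln d$ for convex problems and $(2+o(1))/\sqrt{\ln d}$ in general.

*Proof.* Both instances start from the zero state. Put $a_k:=\sqrt{\min\{k,d\}+1}$ and $\sigma^2:=1+H_d/4$. Since $\sqrt{k+1}-\sqrt k\le1/(2\sqrt k)$,

$$
a_0^2+\sum_{k\ge1}(a_k-a_{k-1})^2\le\sigma^2. \tag{5}
$$

i) Let $\xi_t=\pm1$ with equal probabilities, and let $\mathcal Y=\mathbb R^T$. Write $y[p]$ for coordinate $p$, and define

$$
c_t(y,y',\xi):=\big|y'[t]-\xi\big|+\sum_{p=\max\{1,t-d\}}^{t-1}\Big|\frac{y'[p]}{a_{t-p}}-\frac{y[p]}{a_{t-p-1}}\Big|.
$$

By Cauchy–Schwarz, Condition 1 holds with $L=\sqrt{H_d}$. The policy with $y_t[p]=a_{t-p}\xi_p$ for $p\le t$, and zero otherwise, costs nothing. By (5) it satisfies Condition 3. Thus $v=0$.

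For $p\le T-d$, the terms involving coordinate $p$ sum to at least $|y_{p+d}[p]/a_d-\xi_p|$. Under a separable policy the two random variables in this difference are independent, so its expectation is at least one. Hence $v^{\rm sep}\ge T-d$. Now use $L\sigma\le1+H_d/2$ and let $K\to\infty$.

ii) Let $\xi_t$ be uniform on an alphabet of $q$ letters. Take orthonormal vectors $e_w$, one for each nonempty word of length at most $T$. For a word $w$ of length $t$, define

$$
\varphi(w):=\sum_{p=1}^ta_{t-p}\,e_{w_1\dots w_p}.
$$

At stage $t$, the new state must be $\varphi(w)$ for a word $w$ of length $t$ ending in $\xi_t$. The cost from entry state $y$ is $\|y-\varphi(w_1\dots w_{t-1})\|$, so $L=1$. The policy $y_t=\varphi(\xi_1\dots\xi_t)$ costs nothing and satisfies Condition 3 by (5). Again $v=0$.

Suppose that two words of equal length have $k$ letters left after their longest common prefix. Their images have squared distance
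$$2\sum_{j<k}a_j^2\ge\min\{k,d\}^2.$$
The cost of stage $t$ is therefore at least the number of letters that it changes in positions $t-d,\dots,t-1$.

Letter $p$ equals $\xi_p$ at stage $p$. Under a separable policy it is independent of $\xi_p$ at stage $p+d$. With probability at least $1-1/q$, it is thus changed during stages $p+1,\dots,p+d$. Hence $v^{\rm sep}\ge(T-d)(1-1/q)$. Let $K,q\to\infty$.

The final claim follows from Lemma 1 and Theorems 1 and 2. ∎

The same arguments identify exactly which norms allow a dimension-free bound. Recall that a Banach space is *superreflexive* if it has an equivalent uniformly convex norm.

**Corollary 2.** Consider problems with independent weather whose states lie in finite-dimensional subspaces of a given Banach space. Suppose that they satisfy Condition 1 and have an optimal policy whose steps never exceed $\sigma$. The supremum of $\Gamma/(L\sigma)$ tends to zero as $d\to\infty$ if and only if the space is superreflexive.

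*Proof.* A superreflexive space is Markov $\beta$-convex for some finite $\beta\ge2$ [16, 9]; see also [14, Theorem 1.3]. Apply this property to the Markov chain of weather histories, held constant outside $[0,d]$. It gives a constant $C$, depending only on the space, such that

$$
\sum_{k\ge0}\sum_{t=1}^d2^{-k\beta}\,\mathbb E\big\|y_t-y_t^{(\max\{t-2^k,0\})}\big\|^\beta\le C\sum_{t=1}^d\mathbb E\|y_t-y_{t-1}\|^\beta\le C\sigma^\beta d .
$$

For some $s=2^k\le\sqrt d$, the inner sum is $O(\sigma^\beta d/\ln d)$. Cut the block as in Theorem 1 and use Hölder's inequality. The last window contributes at most $2\sigma s$. Lemma 4 then gives $\Gamma=O(L\sigma(\ln d)^{-1/\beta})$.

If the space is not superreflexive, Bourgain's theorem [3] provides a constant $C$ with the following property. Every finite binary tree has an embedding $\varphi$ that multiplies each distance by a factor in $[1,C]$. Use this embedding in instance ii), with $q=2$ and the image of the root as the initial state. Then $L=1$ and $\sigma=C$, and each stage still costs at least the number of letters that it changes. For $K=2$ this gives $\Gamma\ge1/4$ for every $d$. ∎

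### 6.2 The dependence on dimension and range is sharp

**Theorem 5.** For all positive integers with $nm\le d$, there is a two-block linear program with $n$ state variables, $L=B=2$ and $\kappa=2^{2m+3}$, for which
$$v^{\rm sep}-v\ge\tfrac18\sqrt{nmd}.$$
For independent weather, Theorem 3 is therefore sharp up to an absolute constant in this range.

*Proof.* Let $\xi_t=\pm1$ with equal probabilities. Put $s:=\lfloor d/(nm)\rfloor$ and $\bar y:=4^{m+1}\sqrt s$. Take $\mathcal Y=[-\bar y,\bar y]^n$ with the $\ell_1$ norm, and start from zero. The diameter of $\mathcal Y$ is at most $R:=2^{2m+3}\sqrt{nd}$.

In the first block, give each coordinate $m$ windows of $s$ consecutive stages, with all windows disjoint. In a window of coordinate $j$, the stage cost is $\|y'-Ay-\xi e_j\|_1$. Here $A$ doubles coordinate $j$ at the first stage of the window and is the identity otherwise. Every other stage, including all of the second block, costs $\|y'-y\|_1$. Thus $L=B=2$.

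Costs add over the coordinates. Fix one coordinate and call it $Y_t$. Let $k(t)$ be the number of its windows that have begun by stage $t$.

*Upper bound on $v$.* Always make the move of zero cost, unless it would lead to a value $w$ with $|w|>\bar y$. In that case move to zero, at cost $|w|$. Consider the potential $4^{m-k(t)}Y_t^2$, which starts at zero and is nonnegative. Doubling leaves it unchanged. The weather adds $s\sum_{k=1}^m4^{m-k}\le s4^m/3$ in expectation. A reset removes at least $w^2\ge\bar y|w|$. The expected cost is therefore at most $s4^m/(3\bar y)=\sqrt s/12$, and $v\le n\sqrt s/12$.

*Lower bound on $v^{\rm sep}$.* Take a separable policy. Let $\gamma_t$ be the chosen coordinate of the vector inside the norm at stage $t$. Let $S_k$ be the sum of the weather in window $k$ of this coordinate. Then

$$
Y_{d+1}=\sum_{k=1}^m2^{m-k}S_k+\sum_{t=1}^{d+1}2^{m-k(t)}\gamma_t. \tag{6}
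$$

Put $\lambda:=\sum_{k=1}^m2^{k-m-1}\operatorname{sign}S_k$, with $\operatorname{sign}0=0$. This variable has mean zero and is independent of $Y_{d+1}$. Windows that have not begun contribute zero to its conditional mean, so
$$2^{m-k(t)}\,\big|\mathbb E[\lambda\mid\xi_1,\dots,\xi_t]\big|\le1.$$
Multiplying (6) by $\lambda$ and taking expectations gives

$$
\sum_t\mathbb E|\gamma_t|\ge\frac12\sum_{k=1}^m\mathbb E|S_k|\ge\frac m2\sqrt{s/3}.
$$

The last step uses Hölder's inequality with $\mathbb ES_k^2=s$ and $\mathbb ES_k^4\le3s^2$.

Summing over the coordinates gives $v^{\rm sep}-v\ge nm\sqrt s/5$. The claim follows from $s\ge d/(2nm)$. ∎

## 7 Case study

### 7.1 Investment planning with storage

Consider a power system with $n$ stores. Store $j$ has an energy capacity that depends on the investments and never decreases along the tree. Its net charge in a stage satisfies $|u_j|\le\bar u_j$. Let $h_{it}(x,u,\xi)$ be the dispatch cost. Suppose that it changes by at most $\ell_j$ per unit of $u_j$, as it does when load shedding and curtailment are available at bounded prices. For levels $y'$ within the capacities, set

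$$
c_{it}(x,y,y',\xi):=\min_{|u_j|\le\bar u_j}\ h_{it}(x,u,\xi)+\sum_j\ell_j\,|y'_j-y_j-u_j|,
$$

and set $c_{it}=+\infty$ otherwise.

The penalty is exact. Given any policy, order the minimising flows $u_t$ and clip the physical level $\tilde y_t$ to its capacity interval. Clipping respects the power limits. For one store, with $w=\tilde y_{t-1}+u_t$,

$$
|w-\tilde y_t|+|\tilde y_t-y_t|=|w-y_t|\le|\tilde y_{t-1}-y_{t-1}|+|y_t-y_{t-1}-u_t| .
$$

Summing over the tree with weights $\pi_i$ shows that the total amount clipped is at most the total slack. The physical policy therefore costs no more, and it uses the same investments.

Put $W:=\sum_j\ell_j\bar u_j$ and $\|y\|^2:=\sum_j(\ell_j/\bar u_j)y_j^2$. Conditions 1 and 3 then hold with $L=\sigma=\sqrt W$.

### 7.2 Results

For independent weather, the loss per stage is at most $(2+o(1))W/\ln d$ in the convex case. With integer investments it is at most $(2+o(1))W/\sqrt{\ln d}$. Under Condition 2, Theorem 3 with $R=\sigma d$ and $r=\sigma$ gives

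$$
\Gamma\le\frac{2W+B_0}{d}+B\tau\sqrt{\frac{n\ln(1+2d)}{2d}} .
$$

None of these bounds contains an energy capacity. They hold for any mixture of batteries and seasonal reservoirs, with no separation between their timescales.

Perfect foresight within a block behaves differently. Take one store with $y_t\in[0,1]$ and stage cost $\xi_t(y_t-y_{t-1})$, where the $\xi_t$ are independent and uniform on $\{-1,0,1\}$. Up to boundary terms, the cost is $\sum_ty_t(\xi_t-\xi_{t+1})$. Its optimal value per stage tends to $-1/3$ without foresight and to $-4/9$ with foresight. Longer blocks therefore remove the error of block separability, but not the error of perfect foresight. This supports the choice in [13] to keep the blocks separable and make each one a multistage problem.

## 8 Conclusions

We have determined the worst-case price of block separability. With bounded marginal values, bounded speed and mixing weather, programs with block-separable multistage recourse approximate the full two-timescale problem as the blocks grow. The convergence is uniform in the number of state variables, their range and the size of the long-term tree, and it needs no convexity.

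The dimension-free rates are slow, and Theorem 4 shows that this is unavoidable. They give no useful numerical guarantee for a block of seven stages. For short blocks of a convex problem, the computable interval $[\underline v,\overline v]$ is the appropriate test. Two questions remain open: whether Theorem 2 holds for Markov weather, and whether the doubly exponential dependence on $1/\varepsilon$ in Corollary 1 can be reduced.
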